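# Duality for approximate solutions of monotone inclusions: uniqueness of the ε-subdifferential and a classification in finite dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We treat the duality theorem for ε-variational inequalities as an equation whose unknown is the notion of approximate solution. We ask only that this notion depend on the operator alone, accept exact solutions, and give the scalar equation $x=0$ a bounded set of approximate solutions other than $\{0\}$. On the class of all convex subdifferentials in reflexive Banach spaces, the ε-subdifferential is then the only possibility, up to closure of graphs. We next consider classes of maximal monotone operators on Euclidean spaces which contain the identity and are stable under inverses, products, regular affine compositions, positive multiples and graph limits. Such a class admits a duality without loss of accuracy if and only if its members are all subdifferentials or all affine. It admits a duality with a loss independent of the data if and only if its members are all subdifferentials or it omits the normal cone operator of the half-line. In the latter case the Burachik–Iusem–Svaiter enlargement loses only a constant factor.

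*MSC:* 47H05, 47J20, 49N15, 90C46

*Keywords:* ε-variational inequalities; ε-subdifferential; Mosco duality; enlargements; Fitzpatrick function

## 1. Introduction

Mosco's dual of a variational inequality [1] comes from the identity $(\partial f)^{-1}=\partial f^*$. His construction has been extended in two directions. For exact solutions, Attouch and Théra [2] and Robinson [3] replaced $\partial f$ by a general operator. For approximate solutions, Kum, Kim and Lee [4] kept the convex function and studied the pair

$$
\begin{array}{ll}
(\mathrm{VI})_\varepsilon & \text{Find } \bar x \text{ such that } 0\in F(\bar x)+\partial_\varepsilon(f\circ A)(\bar x),\\[2pt]
(\mathrm{DVI})_\varepsilon & \text{Find } \bar y^* \text{ such that } A\big(F^{-1}(-A^*\bar y^*)\big)\cap\partial_\varepsilon f^*(\bar y^*)\neq\emptyset ,
\end{array}
$$

where $F$ is an arbitrary set-valued operator and $A$ is linear. Under a regularity condition, the two problems are solvable for the same values of $\varepsilon$. Cioban and Csetnek [5] derived this from the ε-subdifferential calculus and extended it to perturbation functions on locally convex spaces.

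Their approach raises two questions. Does any other notion of approximate solution satisfy this duality theorem? And for which monotone operators can the two directions be combined?

The second question belongs to the theory of enlargements. The enlargement $T^\varepsilon$ of Burachik, Iusem and Svaiter [6] commutes with inversion, but in general it satisfies only one inclusion of the chain rule. This is connected with Fitzpatrick's problem on the function representing a sum [7,8]. Further enlargements were introduced in [9,10], partly in order to come closer to the ε-subdifferential. Boţ and Csetnek [11] obtained an exact sum formula, in which the enlargement of the sum is built from representatives of the summands and hence depends on the decomposition. Exact formulas depending only on the operator are known for subdifferentials and for linear operators [12–14].

In this paper we replace $\partial_\varepsilon f$ by an arbitrary set $E(T)\supseteq T$. We assume no convexity, continuity or transportation formula, only a nondegeneracy condition at the identity of $\mathbb R$. This point of view is inspired by the characterizations of the Legendre transform and of the derivative in [15,16]. We prove the following.

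- On the class of all subdifferentials, duality forces $E(\partial f)$ to be a dense subset of the graph of $\partial_\varepsilon f$, with the same $\varepsilon$ for all $f$ (Theorem 4.5).
- A class of operators on Euclidean spaces which is *closed* in the sense of Definition 3.1 admits a duality without loss exactly when it consists of subdifferentials or consists of affine relations (Theorem 6.3). Thus the two known cases are the only ones.
- A closed class admits a duality with some loss, uniform in the data and the dimension, exactly when it consists of subdifferentials or does not contain $N_{[0,\infty)}$ (Theorem 6.4).

The positive half of the last result rests on a chain rule for $T^\varepsilon$ with a constant factor (Theorem 5.2). It holds in reflexive spaces whenever $\langle x^*-y^*,x-y\rangle$ satisfies a quasi-triangle inequality on the graph of $T$. In Section 7 we apply it to nonpotential operators of $p$-Laplace type, and we show that no finite order of cyclic monotonicity suffices for duality.

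## 2. Preliminaries

Our notation follows [17,18]. All spaces are real reflexive Banach spaces, and $\mathbb R^n$ is identified with its dual. Operators are identified with their graphs. We write $\Gamma(X)$ for the proper, convex and lower semicontinuous functions on $X$, $\delta_U$ for the indicator function of $U$, $N_U=\partial\delta_U$, and $t_+=\max\{t,0\}$. For $f\in\Gamma(X)$,

$$
x^*\in\partial_\varepsilon f(x)\iff G_f(x,x^*):=f(x)+f^*(x^*)-\langle x^*,x\rangle\le\varepsilon .
$$

In particular, $(\partial_\varepsilon f)^{-1}=\partial_\varepsilon f^*$ and $G_f(0,0)=f(0)-\inf f$.

Let $c(x,x^*)=\langle x^*,x\rangle$, a quadratic form on $X\times X^*$. For a maximal monotone operator $T$ put

$$
g_T(z)=\sup_{w\in T}\big(-c(z-w)\big),\qquad T^\varepsilon=\{z: g_T(z)\le\varepsilon\}.
$$

Then $g_T\ge0$, the Fitzpatrick function $g_T+c$ is convex and lower semicontinuous, and $(T^{-1})^\varepsilon=(T^\varepsilon)^{-1}$. We call $T$ *affine* if its graph is an affine subspace.

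Given $T:Y\rightrightarrows Y^*$, a bounded linear map $A:X\to Y$ and $b\in Y$, the *restriction of $T$ along* $x\mapsto Ax+b$ is

$$
T_{A,b}(x)=A^*T(Ax+b).
$$

It is *regular* if $0\in\operatorname{int}(\operatorname{dom}T-b-\operatorname{Im}A)$. This holds in particular when $b\in\operatorname{int}\operatorname{dom}T$. We use the following standard facts.

**(F1)** A regular restriction of a maximal monotone operator is maximal monotone [19,20].

**(F2)** If $h\in\Gamma(Y)$ and $0\in\operatorname{int}(\operatorname{dom}h-\operatorname{Im}A)$, then $(h\circ A)^*(x^*)=\min\{h^*(y^*):A^*y^*=x^*\}$, where $\min\emptyset=+\infty$. Moreover, $\partial_\varepsilon(h\circ A)(x)=A^*\partial_\varepsilon h(Ax)$ for all $\varepsilon\ge0$ [17, Section 2.8].

**(F3)** For $f\in\Gamma(X)$, the operator $\partial f$ is maximal monotone, determines $f$ up to a constant, and has nonempty values on $\operatorname{int}\operatorname{dom}f$ [17].

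**(F4)** On $\mathbb R^n$, the resolvent $(I+T)^{-1}$ of a maximal monotone operator is everywhere defined and nonexpansive. Graph convergence of such operators is equivalent to pointwise convergence of their resolvents. A sequence of such operators containing $(0,0)$ has a subsequence converging to a maximal monotone operator. If $f_j$ epi-converges to $f$ in $\Gamma(\mathbb R^n)$, then $\partial f_j\to\partial f$ [18, Chapter 12].

## 3. A general duality scheme

Let $\mathcal X$ be either the family of all Euclidean spaces or that of all reflexive Banach spaces.

**Definition 3.1.** A *class* is a collection $\mathcal K$ of maximal monotone operators on spaces from $\mathcal X$ which contains the identity $\mathrm{Id}$ of $\mathbb R$ and is stable under inverses, Cartesian products and regular restrictions. A *closed class* is a class on Euclidean spaces which is also stable under positive multiples and contains every maximal monotone graph limit of its members.

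The subdifferentials $\partial f$, with $f\in\Gamma(X)$ and $X\in\mathcal X$, form a class $\mathcal S$. Every class is stable under adding constants, because

$$
T+a^*=\big((T^{-1})_{I,-a^*}\big)^{-1}. \tag{1}
$$

It is also stable under sums in which one term has full domain, as one sees by restricting the product to the diagonal.

A *relaxation* $E$ on $\mathcal K$ assigns to each $T\in\mathcal K$ an operator $E(T)\supseteq T$ between the same spaces. For $T\in\mathcal K$, a regular restriction $T_{A,b}$ and an arbitrary $F:X\rightrightarrows X^*$, consider

$$
\begin{array}{ll}
(\mathrm{VI})_E & \text{Find } \bar x \text{ such that } 0\in F(\bar x)+E(T_{A,b})(\bar x),\\[2pt]
(\mathrm{DVI})_E & \text{Find } \bar y^* \text{ such that } \big(A(F^{-1}(-A^*\bar y^*))+b\big)\cap E(T^{-1})(\bar y^*)\neq\emptyset .
\end{array}
$$

For $T=\partial f$, $b=0$ and $E(\partial f)=\partial_\varepsilon f$, these are the problems of Section 1.

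**Definition 3.2.** A *duality scheme* on $\mathcal K$ is a sequence of relaxations $E_1\subseteq E_2\subseteq\cdots$ such that, for all $k$ and all data as above,

$$
(\mathrm{VI})_{E_k}\text{ solvable}\Rightarrow(\mathrm{DVI})_{E_{k+1}}\text{ solvable},\qquad
(\mathrm{DVI})_{E_k}\text{ solvable}\Rightarrow(\mathrm{VI})_{E_{k+1}}\text{ solvable}.
$$

It is *exact* if all $E_k$ equal one relaxation $E$. It is *nondegenerate* if every set $E_k(\mathrm{Id})(0)$ is bounded and at least one differs from $\{0\}$.

This definition allows an arbitrary uniform loss of accuracy. Suppose that an increasing family $(E_\varepsilon)_{\varepsilon>0}$ satisfies both implications from each level $\varepsilon$ to some finite level $\varepsilon'\ge\varepsilon$. Iterating $\varepsilon\mapsto\varepsilon'$ then gives a duality scheme.

**Lemma 3.3.** *An increasing sequence of relaxations is a duality scheme if and only if, for all regular restrictions and all $k$ and $x$,*

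$$
\begin{aligned}
E_k(T_{A,b})(x)&\subseteq A^*E_{k+1}(T^{-1})^{-1}(Ax+b),\\
A^*E_k(T^{-1})^{-1}(Ax+b)&\subseteq E_{k+1}(T_{A,b})(x).
\end{aligned}\tag{2}
$$

**Proof.** The problem $(\mathrm{DVI})_E$ is solvable if and only if $-v\in A^*E(T^{-1})^{-1}(Ax+b)$ for some $(x,v)\in F$. Hence (2) is sufficient. For necessity, let the graph of $F$ be a single point. □

By (F2), the choice $E(\partial f)=\partial_\varepsilon f$ with $\varepsilon>0$ gives an exact nondegenerate scheme on $\mathcal S$. This is the duality of [4,5].

**Convention.** The symbol $k^+$ denotes an index $k+m$, where $m$ is an absolute constant that may increase from one occurrence to the next. For exact schemes the indices can be ignored.

Every duality scheme obeys the following rules, in which the restrictions are regular.

- *Inversion:* if $x^*\in E_k(T)(x)$, then $x\in E_{k^+}(T^{-1})(x^*)$.
- *Restriction:* if $y^*\in E_k(T)(Ax+b)$, then $A^*y^*\in E_{k^+}(T_{A,b})(x)$.
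- *Lifting:* if $x^*\in E_k(T_{A,b})(x)$, then $x^*=A^*y^*$ for some $y^*\in E_{k^+}(T)(Ax+b)$.
- *Translation:* if $x^*\in E_k(T)(x)$, then $x^*+a^*\in E_{k^+}(T+a^*)(x)$.

Indeed, inversion is (2) with $A=I$ and $b=0$. Combining it with (2) gives restriction and lifting, and translation then follows from (1).

## 4. Uniqueness of the ε-subdifferential

In this section $(E_k)$ is a nondegenerate duality scheme on $\mathcal S$. We abbreviate $E_k(\partial f)$ to $E_kf$ and set

$$
\varepsilon_k=\sup\{G_f(z): X\in\mathcal X,\ f\in\Gamma(X),\ z\in E_kf\}.
$$

Nondegeneracy gives $\varepsilon_k>0$ for some $k$. We also put

$$
\mathcal F=\{\varphi\in\Gamma(\mathbb R):\varphi(0)=0,\ 0\in\operatorname{int}\operatorname{dom}\varphi\},\qquad p_k(\varphi)=\sup E_k\varphi(0).
$$

**Lemma 4.1.** *Let $H\in\Gamma(X\times X)$ satisfy $H(x,-u)=H(x,u)$. Assume that $0\in\operatorname{int}\operatorname{dom}H$, or that $H(x,u)=f(x)+\psi(u)$ with $\psi$ finite everywhere. Put $H_0(x)=H(x,0)$ and $H_1(x)=H(x,x)$. If $0\in E_kH_0(0)$, then there is $y^*$ such that both $y^*$ and $-y^*$ belong to $E_{k^+}H_1(0)$.*

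**Proof.** The restrictions of $\partial H$ along $x\mapsto(x,\sigma x)$, for $\sigma=0,\pm1$, are regular. Lifting with $\sigma=0$ gives $(0,y^*)\in E_{k^+}H(0,0)$. Now restrict with $\sigma=\pm1$. □

Let $\varphi\in\mathcal F$ and $\alpha\in\partial\varphi(0)$, and let $h\in\mathcal F$ be even. Put $\tilde\varphi(t)=\max\{\varphi(t),\alpha t+h(t)\}$. Applied to $H(t,u)=\max\{\varphi(t),\alpha t+h(u)\}$, the lemma gives

$$
0\in E_k\varphi(0)\ \Longrightarrow\ \{y,-y\}\subseteq E_{k^+}\tilde\varphi(0)\ \text{ for some }y\ge0. \tag{3}
$$

The next lemma transfers an error tolerated for any function to the indicator function of an interval.

**Lemma 4.2.** *If $0\le a<\varepsilon_k$, then $E_{k^+}\delta_{[-1,1]}(0)$ contains a number greater than $a$. Moreover, $\varepsilon_k<\infty$.*

**Proof.** After shifting the relevant point of $X\times X^*$ to the origin, we have $f\in\Gamma(X)$ and $m\in\operatorname{dom}f$ with $0\in E_{k^+}f(0)$ and $f(0)>f(m)+a$.

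Apply Lemma 4.1 with $\psi(u)=(\|u\|-\|m\|)_+^2$, and choose the sign of $y^*$ so that $\langle y^*,m\rangle\ge0$. The function $f_1=f+\psi-y^*$ satisfies

$$
0\in E_{k^+}f_1(0),\qquad f_1(0)-\inf f_1>a .
$$

It grows at least quadratically, so $f_1^*$ is finite everywhere. We have $f_1^*(0)-\inf f_1^*>a$, and inversion gives $0\in E_{k^+}f_1^*(0)$. Restricting $f_1^*$ to a suitable line through the origin, we obtain a finite $\varphi\in\mathcal F$ with

$$
0\in E_{k^+}\varphi(0),\qquad \beta:=-\varphi(1)>a .
$$

Take $\alpha\in\partial\varphi(0)$, so that $\alpha\le-\beta$, and apply (3) with $h=(-\beta-\alpha)|\cdot|+\delta_{[-1,1]}$. The resulting function $\tilde\varphi$ equals $-\beta t$ on $[0,1]$ and $+\infty$ for $t>1$. Hence $\tilde\varphi^*$ is finite and $\tilde\varphi^*(s)=s+\beta$ for $s\ge-\beta$. By (3) and inversion, $0\in E_{k^+}\tilde\varphi^*(y)$ for some $y\ge0$.

Put $\gamma=y+\beta>a$ and $\chi(t)=\tilde\varphi^*(y+\gamma t)-\gamma$. Then $0\in E_{k^+}\chi(0)$, and $\chi(t)=\gamma t$ for $t\ge-1$. Apply (3) to $\chi$ with $h=\delta_{[-1,1]}$. This time $\tilde\chi(t)=\gamma t+\delta_{[-1,1]}(t)$, and translation gives $-\gamma-y'\in E_{k^+}\delta_{[-1,1]}(0)$ with $y'\ge0$. Restriction along $t\mapsto-t$ proves the first assertion.

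Let $s>a$ be the number just obtained, and put $\mu=\sqrt s$. By inversion and restriction, $0\in E_{k^+}\varphi_1(0)$, where

$$
\varphi_1(t)=|s-\mu t|-s=-\mu t+2\mu(t-\mu)_+\le-\mu t+t^2/2 .
$$

Apply (3) with $h(t)=t^2/2$ and translate. We find that $E_{k^+}(\mathrm{Id})(0)$ contains a number at least $\mu>\sqrt a$. This set is bounded and does not depend on $a$, so $\varepsilon_k<\infty$. □

Consequently $E_kf\subseteq\partial_{\varepsilon_k}f$, and $E_k\varphi(0)$ is bounded for each $\varphi\in\mathcal F$.

**Lemma 4.3.** *If $\varphi,\chi\in\mathcal F$ and $\varphi\le\chi$, then $p_k(\varphi)\le p_{k^+}(\chi)$.*

**Proof.** Subtracting a subgradient of $\varphi$ at $0$ from both functions, we may assume that $0\le\varphi\le\chi$. For $n\ge1$ define on $\mathbb R^{n+1}$

$$
H(x)=\max\Big\{\varphi\Big(\sum_i x_i\Big),\ \max_i\chi\Big(x_i-\frac1n\sum_{j\ne i}x_j\Big)\Big\}.
$$

This function is finite near the origin. Along $t\mapsto\frac{t}{n+1}(1,\dots,1)$ it equals $\varphi$. Along every coordinate axis it equals $\chi_n(t)=\max\{\chi(t),\chi(-t/n)\}$.

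Let $s\in E_k\varphi(0)$. Lift it to a vector in $E_{k^+}H(0)$ whose coordinates have mean $s$. One coordinate $s_n$ is at least $s$, and restriction gives $s_n\in E_{k^+}\chi_n(0)$.

Now lift $s_n$ to the function $\max\{\chi(t),\chi(u)\}$ along $t\mapsto(t,-t/n)$, and restrict to the two axes. This yields $s_n=v_1-v_2/n$ with $v_1,v_2\in E_{k^+}\chi(0)$. The last set is bounded and does not depend on $n$. Letting $n\to\infty$ gives $s\le p_{k^+}(\chi)$. □

**Lemma 4.4.** *If $\chi\in\mathcal F$ and $\chi\ge-\varepsilon_k$, then $p_{k^+}(\chi)\ge0$.*

**Proof.** The claim is immediate if $\partial\chi(0)$ contains a nonnegative number, which includes the case $\varepsilon_k=0$. Otherwise we rescale the variable so that $-1\in\partial\chi(0)$.

Fix $0<\eta<1/2$. Lemma 4.2 with $a=(1-\eta)\varepsilon_k$, followed by a rescaling, gives $p_{k^+}(\delta_{[-1+\eta,1-\eta]})>\varepsilon_k$. By Lemma 4.3, the set $E_{k^+}\delta_{[-\eta,1-\eta]}(0)$ contains some $s>\varepsilon_k$. Thus $s\in E_{k^+}\delta_{[0,1]}(\eta)$.

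The conjugate of $\delta_{[0,1]}$ is $t\mapsto t_+$. Inverting and then restricting along $t\mapsto s-t$, we get

$$
-\eta\in E_{k^+}\varphi(0),\qquad\text{where }\varphi(t)=\max\{-t,-s\}.
$$

Since $\varphi\le\chi$, Lemma 4.3 yields $p_{k^+}(\chi)\ge-\eta$. Let $\eta\downarrow0$. □

**Theorem 4.5.** *Let $E$ be an exact nondegenerate duality scheme on $\mathcal S$. There is a unique $\varepsilon\in(0,\infty)$ such that*

$$
\operatorname{cl}E(\partial f)=\partial_\varepsilon f\qquad\text{for all }X\in\mathcal X,\ f\in\Gamma(X),
$$

*where the closure is taken in the norm of $X\times X^*$. In particular, the relaxations $\partial f\mapsto\partial_\varepsilon f$, $\varepsilon>0$, are the only such schemes with closed graphs.*

**Proof.** Let $\varepsilon\in(0,\infty)$ be the common value of the $\varepsilon_k$. The graph of $\partial_\varepsilon f$ is closed and contains $Ef$. To prove density it suffices, after a shift, to assume that $f(0)-\inf f\le\varepsilon$ and to find points of $Ef$ arbitrarily close to $(0,0)$.

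Fix $r>0$ and put $g(x)=\min_{\|u\|\le r}f(x+u)$. By (F2), $g=(f^*+r\|\cdot\|)^*$, so $g\in\Gamma(X)$. Moreover, $\inf g=\inf f$, and $g(x)\le f(0)$ for $\|x\|\le r$. Set $\mu=\varepsilon-g(0)+\inf f\ge0$ and

$$
H(x,t)=g(x)-g(0)+\max\{-t,-\mu\}.
$$

Then $H$ is finite near the origin, $H(0)=0$ and $\inf H=-\varepsilon$. Choose $m$ with $f(m)\le\inf f+r^2$ and let $d=(m,\mu)$. We have

$$
H\big(d+(w,0)\big)\le-\varepsilon+r^2\qquad(\|w\|\le r). \tag{4}
$$

Lemma 4.4 applies to $t\mapsto H(td)$. By lifting, there is $z=(y^*,\tau)\in EH(0)$ with $\langle z,d\rangle>-r^2$. Since $z\in\partial_\varepsilon H(0)$, inequality (4) gives $\langle z,d\rangle+\langle y^*,w\rangle\le r^2$ for $\|w\|\le r$. Therefore $\|y^*\|\le2r$.

Restriction to $X\times\{0\}$ gives $y^*\in Eg(0)$, and hence $0\in Eg^*(y^*)$. Lift this along the diagonal to $\Psi(u^*,v^*)=f^*(u^*)+r\|v^*\|$. We obtain $v\in X$ with

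$$
(v,-v)\in E\Psi(y^*,y^*)\subseteq\partial_\varepsilon\Psi(y^*,y^*).
$$

Thus $\Psi^*(v,-v)<\infty$, which forces $\|v\|\le r$. The restriction along $u^*\mapsto(u^*,y^*)$ is regular and gives $v\in Ef^*(y^*)$. So $(v,y^*)\in Ef$, with $\|v\|\le r$ and $\|y^*\|\le2r$.

Uniqueness of $\varepsilon$ is seen by taking $f(t)=t^2/2$. □

**Remark 4.6.** The closure cannot be omitted, since $E(\partial f)=\{G_f<\varepsilon\}$ is also an exact nondegenerate scheme.

## 5. A chain rule with a constant loss

**Definition 5.1.** Let $\kappa>1$. A monotone operator $T$ is *$\kappa$-quasi-metric* if

$$
c(z-z')\le\kappa\big(c(z-w)+c(z'-w)\big)\qquad\text{for all }z,z',w\in T. \tag{5}
$$

For gradients, this inequality and its relation to doubling along lines belong to the theory of the engulfing property; see [21]. The proof below uses the conjugation technique of [20]. The affine case is essentially known [12,14], and we include it because it follows from the same formula.

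**Theorem 5.2.** *Let $T$ be a $\kappa$-quasi-metric maximal monotone operator on a reflexive Banach space, and let $T_{A,b}$ be regular. For all $x$ and all $\varepsilon\ge0$,*

$$
A^*T^\varepsilon(Ax+b)\subseteq(T_{A,b})^\varepsilon(x)\subseteq A^*T^{\kappa\varepsilon}(Ax+b). \tag{6}
$$

*For an affine maximal monotone $T$, (6) holds with $\kappa=1$.*

**Proof.** We may assume that $b=0$. Put $R=T_{A,0}$, which is maximal monotone by (F1). Directly from the definitions,

$$
g_R(u,A^*v^*)\le g_T(Au,v^*). \tag{7}
$$

This gives the first inclusion.

Let $\Theta$ be the closed convex hull of $c+\delta_T$. Its conjugate is $\Theta^*(y^*,y)=(g_T+c)(y,y^*)$. Since $T\subseteq\operatorname{dom}\Theta$, (F2) applies to $\Theta$ and the map $(u,v^*)\mapsto(Au,v^*)$. Writing $z=(x,x^*)$ and $\zeta=(u,A^*v^*)$, we obtain

$$
\min_{A^*y^*=x^*}g_T(Ax,y^*)=\sup_{u,v^*}\big[-c(z-\zeta)-(\Theta-c)(Au,v^*)\big]. \tag{8}
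$$

If $T$ is affine, then $c$ is convex on $T$ and $\Theta=c+\delta_T$. The right side of (8) is then $g_R(z)$, as required.

Now assume (5) and put $\lambda=1-1/\kappa$. For a convex combination $\bar z=\sum_i t_iz_i$ of points of $T$, let $V=\sum_i t_ic(z_i)-c(\bar z)$. As $c$ is quadratic,

$$
\sum_{i,j}t_it_j\,c(z_i-z_j)=2V,\qquad \sum_i t_i\,c(z_i-w)=V+c(\bar z-w).
$$

Averaging (5) gives $V\le\kappa(V+c(\bar z-w))$ for every $w\in T$, that is, $g_T(\bar z)\le\lambda V$. By lower semicontinuity,

$$
\Theta-c\ge g_T/\lambda . \tag{9}
$$

On the other hand, the convexity of $g_R+c$ yields

$$
0\le g_R\big(\lambda z+(1-\lambda)\zeta\big)\le\lambda g_R(z)+(1-\lambda)g_R(\zeta)+\lambda(1-\lambda)c(z-\zeta).
$$

Hence $-c(z-\zeta)-g_R(\zeta)/\lambda\le\kappa g_R(z)$. By (7) and (9), the right side of (8) is at most $\kappa g_R(z)$. This proves the second inclusion. □

## 6. Classification of the closed classes

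Throughout this section $\mathcal K$ is a closed class. It contains every symmetric positive semidefinite matrix, since these are restrictions of identity maps.

### 6.1. Two structural results

**Proposition 6.1.** *Exactly one of the following holds:*

(a) *$N_{[0,\infty)}\in\mathcal K$, and then $\mathcal K$ contains all subdifferentials on Euclidean spaces;*

(b) *there is $\kappa$ such that every member of $\mathcal K$ is $\kappa$-quasi-metric.*

**Proof.** The points $z=(1,0)$, $z'=(0,-1)$ and $w=(0,0)$ show that $N_{[0,\infty)}$ violates (5) for every $\kappa$. So the two cases exclude each other.

Suppose that $N_{[0,\infty)}\in\mathcal K$. Products and a regular restriction give the normal cone operator of the simplex $\{u\ge0:\sum_i u_i\le1\}$. Its inverse is the subdifferential of $\max\{0,x_1,\dots,x_m\}$. Restricting and adding constants, we obtain the subdifferential of every finite maximum of affine functions. Each $f\in\Gamma(\mathbb R^n)$ is an increasing limit of such maxima, and hence their epi-limit. By (F4), $\partial f\in\mathcal K$.

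Suppose now that $N_{[0,\infty)}\notin\mathcal K$. We claim that there is $C>0$ such that

$$
\tau(0)-\tau(-1)\le C\big(\tau(1)-\tau(0)\big) \tag{10}
$$

for every continuous strictly increasing $\tau:\mathbb R\to\mathbb R$ in $\mathcal K$.

If not, we can add constants and take multiples to find such functions with $\tau_j(0)=0$, $\tau_j(1)=1/j$ and $\tau_j(-1)\le-j$. A subsequence converges graphically to some $\tau\in\mathcal K$. The closed interval $Z=\tau^{-1}(0)$ satisfies $[0,1]\subseteq Z\subseteq[-1,\infty)$. As $j\to\infty$, the resolvents of $j\tau$ converge to the projection onto $Z$, so $N_Z\in\mathcal K$. Moving the left endpoint of $Z$ to $0$ and dilating, we get $N_{[0,\infty)}\in\mathcal K$ in the limit. This contradiction proves (10).

Let $S\in\mathcal K$ be everywhere defined, continuous and strictly monotone. To check (5) for $S$, we may assume that $w=(0,0)\in S$. Put $q(x)=\langle Sx,x\rangle$. Applying (10) to the restriction along $t\mapsto tx$ gives $q(-x)\le Cq(x)$. The mixed terms cancel in the identity

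$$
\sum_{\sigma,\sigma'=\pm1}\big\langle S(\sigma x)-S(\sigma'y),\,\sigma x-\sigma'y\big\rangle
=2\big(q(x)+q(-x)+q(y)+q(-y)\big).
$$

All four terms on the left are nonnegative. Hence $S$ satisfies (5) with $\kappa=2(1+C)$.

For a general $T\in\mathcal K$, apply this to $S_\lambda=(T^{-1}+\lambda I)^{-1}+\lambda I\in\mathcal K$. If $(x,x^*)\in T$, then $S_\lambda(x+\lambda x^*)=x^*+\lambda(x+\lambda x^*)$. Letting $\lambda\downarrow0$ gives (5) for $T$. □

**Lemma 6.2.** *If $\mathcal K$ contains an operator which is not a subdifferential, then there is $\theta\in(0,1/2]$ such that $\mathcal K$ contains every square matrix $L$, of any size, with $\|L-I\|\le\theta$.*

**Proof.** Let $T$ be such an operator and let $J=(I+T)^{-1}\in\mathcal K$. If the derivative of the Lipschitz map $J$ were symmetric almost everywhere, $J$ would be a nonexpansive gradient of a convex function. By Moreau's theorem [22] it would be a proximal map, and $T$ would be a subdifferential. So $P=DJ(x_0)$ exists and is not symmetric at some point $x_0$. The maps $\lambda^{-1}(J(x_0+\lambda\,\cdot)-J(x_0))$ belong to $\mathcal K$ and converge locally uniformly to $P$ as $\lambda\downarrow0$. Thus $P\in\mathcal K$.

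Let $\Omega$ be the rotation of the plane by $\pi/2$. A suitable restriction of $P$ to a plane has the form $B+\beta\Omega$, with $B$ symmetric and $\beta>0$. Adding $\mu I-B$ for large $\mu$ and dividing by $\mu$, we find $I+\theta_0\Omega\in\mathcal K$ for some $\theta_0\in(0,1]$. Convex combinations with $I$ give $I+t\Omega\in\mathcal K$ for $0\le t\le\theta_0$. By the orthogonal normal form of skew matrices, $I+K\in\mathcal K$ for every skew $K$ with $\|K\|\le\theta_0$.

Take $\theta=\theta_0/2$. If $\|L-I\|\le\theta$, let $B$ and $K$ be the symmetric and skew parts of $L-I$. Then $L=\frac12(I+2K)+(\frac12I+B)\in\mathcal K$. □

### 6.2. Duality without loss

**Theorem 6.3.** *A closed class admits an exact nondegenerate duality scheme if and only if all its members are subdifferentials or all its members are affine.*

**Proof.** In the first case take $E(\partial f)=\partial_1f$. In the second take $E(T)=T^\varepsilon$ with $\varepsilon=1$, and use Theorem 5.2 and Lemma 3.3.

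Suppose that $\mathcal K$ contains a non-subdifferential and a nonaffine operator, and that $E$ is an exact nondegenerate scheme on $\mathcal K$. The set $E(\mathrm{Id})(0)$ is symmetric, by restriction along $t\mapsto-t$. Let $\rho\in(0,\infty)$ be its supremum. We shall produce an element of this set of absolute value greater than $\rho$.

*Step 1: a nonlinear shear.* We claim that there are $t\in(0,1)$ and $h>0$ such that, for every $\lambda>0$, the class contains a map

$$
S(x)=x+\omega(x_3)e_1\qquad(x\in\mathbb R^3), \tag{11}
$$

where $\omega$ is $\frac12$-Lipschitz, $\omega(0)=\omega(\lambda)=0$ and $\omega(t\lambda)=h\lambda$.

Let $T\in\mathcal K$ be nonaffine on $\mathbb R^m$, with resolvent $J$. There are $u_0,u_1$ and $t\in(0,1)$ such that

$$
J\big((1-t)u_0+tu_1\big)\ne(1-t)Ju_0+tJu_1 .
$$

Put $a_2=(u_1-u_0)/\ell$ with $\ell>0$. We can choose $a_1\in\mathbb R^m$ and $\beta,\beta_0\in\mathbb R$ so that

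$$
\omega_0(s)=\langle a_1,J(u_0+sa_2)\rangle+\beta s+\beta_0
$$

vanishes at $0$ and $\ell$ and is positive at $t\ell$. Taking $\ell$ large and then scaling down $(a_1,\beta,\beta_0)$, we arrange that $\|a_1\|+\|a_2\|+|\beta|\le\theta$, with $\theta$ from Lemma 6.2. That lemma shows that

$$
R_0(x,u)=\big(x_1+\langle a_1,u\rangle+\beta x_3,\ x_2,\ x_3,\ u-x_3a_2+T(u)\big)
$$

belongs to $\mathcal K$. This operator is strongly monotone, so its inverse has full domain.

Restrict $R_0^{-1}$ along $x^*\mapsto(x^*,u_0)$ and invert again. This substitutes $u=J(u_0+x_3a_2)$ in the first three components of $R_0$. After adding $\beta_0e_1$ we get $S_0(x)=x+\omega_0(x_3)e_1$. The maps $\frac\lambda\ell S_0(\frac\ell\lambda\,\cdot)$ belong to $\mathcal K$ and prove the claim, with $h=\omega_0(t\ell)/\ell$.

*Step 2: lifting.* Choose a small $\lambda>0$, and then $r\in E(\mathrm{Id})(0)$ close to $\rho$, so that

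$$
r>2\lambda,\qquad(r+h\lambda)^2-4\lambda^2>\rho^2 .
$$

Let $S$ be as in (11) and let $x=(0,0,t\lambda)$. The restriction of $S$ along $s\mapsto x+se_1$ is $\mathrm{Id}+h\lambda$. Translation and lifting give $x^*\in E(S)(x)$ with $x_1^*=r+h\lambda$.

Put $y=x^*-x$. Since $y_1>2\lambda$, the plane $e_3^\perp$ has an orthonormal basis $v,v'$ with $\langle y,v'\rangle=2\lambda$. Then

$$
\langle y,v\rangle^2=y_1^2+y_2^2-4\lambda^2>\rho^2. \tag{12}
$$

*Step 3: return to the identity.* Choose $\eta\in\{-t\lambda,(1-t)\lambda\}$ with $\eta y_3\ge0$. Since $\eta(\eta-y_3)\le\lambda^2$, the equation

$$
\xi^2-2\lambda\xi+\eta(\eta-y_3)=0
$$

has a real root $\xi$. The nonzero vector $\nu=\xi v'+\eta e_3$ satisfies

$$
\nu\perp v,\qquad\|\nu\|^2=\langle y,\nu\rangle,\qquad S(x+\nu)=x+\nu. \tag{13}
$$

The last equality holds because $(x+\nu)_3\in\{0,\lambda\}$.

Let $R$ be the restriction of $S$ along $(s,u)\mapsto x+sv+u\nu$. As $v_3=0$, we have $S(q+sv)=S(q)+sv$ for all $q$, and so

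$$
R(s,u)=\big(s+\langle S(x+u\nu),v\rangle,\ \langle S(x+u\nu),\nu\rangle\big).
$$

The map $R$ is continuous and strongly monotone, hence bijective. By (13),

$$
R(s,1)=\big(s+\langle x,v\rangle,\ \langle x^*,\nu\rangle\big).
$$

Therefore the restriction of $R^{-1}$ along $s\mapsto(s+\langle x,v\rangle,\langle x^*,\nu\rangle)$ is regular and equals $\mathrm{Id}$.

From $x^*\in E(S)(x)$, restriction and inversion give $(0,0)\in E(R^{-1})(\langle x^*,v\rangle,\langle x^*,\nu\rangle)$. Restricting to the line just described gives $0\in E(\mathrm{Id})(\langle y,v\rangle)$. By inversion, $\langle y,v\rangle\in E(\mathrm{Id})(0)$, which contradicts (12). □

### 6.3. Duality with a loss

**Theorem 6.4.** *For a closed class $\mathcal K$ the following are equivalent:*

(i) *$\mathcal K$ admits a nondegenerate duality scheme;*

(ii) *all members of $\mathcal K$ are subdifferentials, or $N_{[0,\infty)}\notin\mathcal K$;*

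(iii) *all members of $\mathcal K$ are subdifferentials, or all are $\kappa$-quasi-metric for one $\kappa$.*

*In the quasi-metric case, $E_k(T)=T^{\kappa^k\varepsilon}$ is such a scheme for every $\varepsilon>0$.*

**Proof.** Proposition 6.1 gives (ii)⇔(iii). The implication (iii)⇒(i) and the last assertion follow from Lemma 3.3, (F2) and Theorem 5.2. For nondegeneracy, note that $\mathrm{Id}^\varepsilon(0)=[-2\sqrt\varepsilon,2\sqrt\varepsilon]$.

Suppose that (i) holds and (ii) fails. By Proposition 6.1, $\mathcal K$ contains all subdifferentials on Euclidean spaces. Hence Section 4 applies to the scheme restricted to them, and Lemma 6.2 applies as well. Fix $k$ with $\varepsilon_k>0$.

*Step 1: a necessary condition.* For an everywhere defined continuous $S\in\mathcal K$ on $\mathbb R^n$ and $d\in\mathbb R^n$, put

$$
\varphi_d(t)=\int_0^t\langle S(sd),d\rangle\,ds .
$$

The restriction of $S$ along $t\mapsto td$ is $\partial\varphi_d$. By Lemma 4.4 and lifting, there is an index $k'$, independent of $S$ and $n$, such that

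$$
\varphi_d\ge-\varepsilon_k\ \Longrightarrow\ \sup\{\langle z,d\rangle:z\in E_{k'}(S)(0)\}\ge0. \tag{14}
$$

By restriction and Lemma 4.2, there is $M<\infty$, also independent of $S$ and $n$, such that

$$
t\langle z,e\rangle\le\varphi_e(t)+M\qquad\text{for all }z\in E_{k'}(S)(0),\ e\in\mathbb R^n,\ t\in\mathbb R. \tag{15}
$$

*Step 2: a box-constrained problem.* Let $K$ be the skew $n\times n$ matrix with entries $K_{ij}=1/(j-i)$ for $i\ne j$. Hilbert's inequality [23] gives $\|K\|\le\pi$, while

$$
B_i:=\sum_{j\ne i}\frac1{|i-j|}\ge\log n .
$$

This contrast is the one behind the unboundedness of triangular truncation [24]. With $\vartheta=\theta/\pi$, the continuous map

$$
U=\big(I+\vartheta K+N_{[0,1]^n}\big)^{-1}:\mathbb R^n\to[0,1]^n
$$

belongs to $\mathcal K$. Writing $\Pi$ for the projection of $\mathbb R$ onto $[0,1]$, we have $u=U(q)$ if and only if $u_i=\Pi(q_i-\vartheta(Ku)_i)$ for all $i$.

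Define $x$ by $x_i=1+\vartheta\sum_{j>i}1/(j-i)$. For $d=-(a_1,\dots,a_n)$ with all $a_i>0$, the path $u(t)=U(x+td)$ satisfies

$$
u_i(t)=\Pi\big(1-a_it+\vartheta b_i(t)\big),\qquad
b_i(t)=\sum_{j>i}\frac{1-u_j(t)}{j-i}+\sum_{j<i}\frac{u_j(t)}{i-j}\in[0,B_i].
$$

In particular, $u_i(t)\ge(1-a_it)_+$ for $t\ge0$, and $u_i(t)=0$ once $a_it\ge1+\vartheta B_i$. Thus

$$
W(d):=-\int_0^\infty\langle u(t),d\rangle\,dt=\sum_i\int_0^\infty u_i(s/a_i)\,ds
$$

is positive and finite. It does not change when $d$ is multiplied by a positive number.

Take $a_i=r^i$, and fix $i$ and $s>0$. At time $t=s/a_i$ we have $a_jt=sr^{j-i}$. As $r\downarrow0$, it follows that $u_j(t)\to1$ for $j>i$ and $u_j(t)\to0$ for $j<i$, so $b_i(t)\to0$. As $r\to\infty$, the limits are reversed and $b_i(t)\to B_i$. By dominated convergence,

$$
\lim_{r\downarrow0}W(d)=\frac n2,\qquad
\lim_{r\to\infty}W(d)=\frac n2+\vartheta\sum_iB_i\ge\frac n2\,(1+2\vartheta\log n).
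$$

*Step 3: the contradiction.* For large $n$, Step 2 gives vectors $d,d'$ with negative coordinates such that $W(d')/W(d)>M/\varepsilon_k$. Shrink $d'$ so that $d-d'$ also has negative coordinates. Choose $\lambda>0$ with $\lambda^2W(d)=\varepsilon_k$, and let $S(q)=\lambda U(x+q/\lambda)$, a member of $\mathcal K$.

For every $e$ with negative coordinates, $\varphi_e$ is nonincreasing with infimum $-\lambda^2W(e)$. In particular, $\varphi_d\ge-\varepsilon_k$, while $\varphi_{d'}(t_0)+M<0$ for some $t_0>0$. By (15), every $z\in E_{k'}(S)(0)$ satisfies

$$
\langle z,d'\rangle\le\frac{\varphi_{d'}(t_0)+M}{t_0}<0,\qquad
\langle z,d-d'\rangle\le\inf_{t>0}\frac Mt=0 .
$$

Adding these inequalities bounds $\langle z,d\rangle$ above by a negative constant independent of $z$. This contradicts (14). □

## 7. Particular cases

**Corollary 7.1.** *Let $m\ge2$. The class of maximal monotone operators which are $m$-cyclically monotone admits no nondegenerate duality scheme, either on Euclidean spaces or on reflexive Banach spaces.*

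**Proof.** On Euclidean spaces these operators form a closed class. It contains $N_{[0,\infty)}$ and the rotation of the plane by $\pi/m$ (see [12]), which is not a subdifferential. So Theorem 6.4 applies. A scheme on reflexive spaces would restrict to one on Euclidean spaces. □

The case $m=2$ is the class of all maximal monotone operators. Since relaxations are arbitrary, the corollary covers every way of selecting an enlargement or a representative function for each operator, including the autoconjugate constructions compared in [13].

**Corollary 7.2.** *Let $S$ and $T$ be $\kappa$-quasi-metric maximal monotone operators on a reflexive Banach space, with $0\in\operatorname{int}(\operatorname{dom}S-\operatorname{dom}T)$. For all $x$ and all $\varepsilon\ge0$,*

$$
(S+T)^\varepsilon(x)\subseteq\bigcup_{\substack{\varepsilon',\varepsilon''\ge0\\ \varepsilon'+\varepsilon''=\kappa\varepsilon}}\big(S^{\varepsilon'}(x)+T^{\varepsilon''}(x)\big)\subseteq(S+T)^{\kappa\varepsilon}(x).
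$$

**Proof.** The product $S\times T$ is $\kappa$-quasi-metric, and $g_{S\times T}$ is the separable sum of $g_S$ and $g_T$. Apply Theorem 5.2 to the diagonal embedding. □

**Example 7.3.** Let $1<p<\infty$, let $D\subseteq\mathbb R^n$ be bounded and open, and put $V(\xi)=|\xi|^{(p-2)/2}\xi$, with $V(0)=0$. Let $a:\mathbb R^n\to\mathbb R^n$ be continuous, with $|a(\xi)|\le C|\xi|^{p-1}$ and

$$
C^{-1}|V(\xi)-V(\eta)|^2\le\langle a(\xi)-a(\eta),\xi-\eta\rangle\le C|V(\xi)-V(\eta)|^2 .
$$

These are the usual $p$-structure estimates (cf. [25]), and $a$ need not be a gradient. The operator $Tu=-\operatorname{div}a(\nabla u)$ on $W_0^{1,p}(D)$ is continuous and monotone, hence maximal monotone. The triangle inequality for $V(\nabla u)$ in $L^2$ gives (5) with $\kappa=2C^2$.

By Theorem 5.2, for this $T$ and arbitrary $F$, $A$ and $b$, solvability of the primal problem with the enlargement of level $\varepsilon$ implies solvability of the dual problem at level $2C^2\varepsilon$. The passage from the dual to the primal problem involves no loss.

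**Example 7.4.** For $\kappa>2$, the $\kappa$-quasi-metric maximal monotone operators on Euclidean spaces form a closed class. For small $\eta>0$ it contains $(x_1,x_2)\mapsto(x_1+\eta\sin x_2,x_2)$, which is neither affine nor a subdifferential. This class has a nondegenerate duality with loss factor $\kappa$, by Theorem 6.4. By Theorem 6.3, no nondegenerate notion of approximate solution removes the loss.

**Remark 7.5.** Theorem 4.5 concerns the full class of subdifferentials, and we make no uniqueness claim for smaller classes. Theorems 6.3 and 6.4 concern closed classes and losses that are uniform over the class. They do not exclude estimates whose constants depend on the individual problem.
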